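# Spurious attenuation in wave speed optimization problems discretized by the exactly integrated dilatation–velocity discontinuous Galerkin method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines whether discretely exact derivatives lead to the solution of the optimization problem that was discretized. We study the upwind dilatation–velocity discontinuous Galerkin scheme for acoustic waves whose gradient was derived by Wilcox, Stadler, Bui-Thanh and Ghattas. We assume degree $N\ge1$, exact integration, constant density, continuous wave speeds between fixed bounds, and quasi-uniform simplicial meshes of a convex polygon or polyhedron with rigid walls. For smooth forcing, the scheme is shown to solve a *viscoelastic* wave equation up to an error $O(h^{1/2})$, uniformly in the wave speed. Every bounded nonnegative attenuation field can be produced in the limit by arbitrarily small piecewise linear perturbations of a smooth wave speed, and optimization exploits this freedom. With a penalty $\beta_h|c|_{H^s}^2$, $0<s\le1$, the discrete minima and minimizers are asymptotically correct for all data if and only if $\beta_hh^{1-2s}\to\infty$, whatever the degree $N$. A fixed Sobolev penalty therefore suffices exactly when $s>1/2$. No fixed total variation penalty suffices. In one example, the discrete minimizers converge to a wave speed that is not even stationary for the continuous problem.

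**Keywords:** Discontinuous Galerkin · PDE-constrained optimization · Discrete adjoints · Numerical dissipation · Regularization

## 1 Introduction

Derivatives for an optimization problem governed by a wave equation can be computed before or after the equation is discretized. Wilcox, Stadler, Bui-Thanh and Ghattas [16] compare the two approaches for upwind discontinuous Galerkin (dG) methods. They show that the discrete adjoint is again a dG scheme, and they derive the face terms that make the gradient exact for the discrete cost. Their acoustic scheme uses the dilatation and the velocity as unknowns, and weights the first equation with the bulk modulus.

One would like to strengthen these results to the statement that the discrete cost, its exact gradient and its minimizers approximate their continuous counterparts. This requires control over all wave speeds that an optimizer can reach, including those that vary on the scale of the mesh. We determine how much regularization that takes. The obstacle is that the discrete stress is the bulk modulus times a polynomial. Where the wave speed varies, such a stress is in general not constant, and the upwind flux damps it. The wave speed thus controls a second material parameter, an attenuation, which the continuous problem does not have.

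*Related work:* The strain–velocity scheme was developed in [15], and an error analysis for a fixed medium is given in [5]. Chan, Hewett and Warburton [6] treat variation inside elements for a pressure–velocity scheme, with constants that depend on derivatives of the wave speed. For a conforming leapfrog scheme with an $L^2$ penalty, Ammann and Yousept [1] prove that local minimizers satisfying a growth condition are limits of discrete local minimizers. Clason, Kunisch and Trautmann [8] obtain optimal coefficients for the continuous wave equation with a total variation penalty. We know of no earlier error estimate for the scheme of [16] that is uniform in the wave speed, and of no result on the limits of its minimizers.

Discretization is known to spoil optimization in other ways, through high-frequency waves [3, 17] or artificially stiff checkerboards [11]. Unresolved oscillating coefficients can also be averaged incorrectly [2]. In the examples below, the coefficients converge strongly and the limit equation gains a new term. This is a numerical analogue of the "strange term" of Cioranescu and Murat [7]. We borrow their idea of sparse inclusions and their oscillating test functions, together with the capacity viewpoint of Dal Maso and Mosco [10].

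*Contributions:* Theorem 1 identifies the equation that the scheme solves, uniformly in the wave speed. Theorem 2 characterizes the $L^2$-convergent sequences of piecewise linear wave speeds for which the scheme converges. The nodal interpolants of a plane material interface are not among them. Theorem 3 constructs wave speeds that produce any prescribed bounded attenuation. Theorems 4 and 5 give the sharp regularization threshold and show that total variation does not suffice. For a fixed $H^s$ penalty with $0<s<1/2$, they also identify the limit of the discrete minima: it is the infimum over both wave speed and attenuation.

*Limitations:* We treat constant density, rigid walls, continuous wave speeds and quasi-uniform simplicial meshes of a convex polytope. Time is continuous and integrals are exact, which is one of the cases covered by [16, Section 3.2]. The results do not apply to the Gauss–Lobatto collocation on hexahedra used in the experiments of [16], and they do not contradict the derivative formulas derived there. The optimization results concern global minimizers.

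*Organization:* Section 2 introduces the continuous and discrete problems. Section 3 proves the uniform error estimate. Section 4 applies it to example problems, and Section 5 draws conclusions.

## 2 Cost functionals subject to the acoustic wave equation

### 2.1 Problem formulation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope, and let $T>0$ and $0<c_-<1<c_+$. The admissible wave speeds are
$$U=\{c\in L^\infty(\Omega):c_-\le c\le c_+\}.$$
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, with a subscript for other domains. Set $Y=L^2(0,T;L^2(\Omega)^d)$.

For a forcing $f\in L^1(0,T;L^2(\Omega)^d)$, the dilatation $e$ and the velocity $v$ solve
$$e_t=\nabla\cdot v,\qquad v_t=\nabla(c^2e)+f, \tag{1}$$
with zero initial data and $v\cdot n=0$ on $\partial\Omega$. With the same initial and boundary conditions, we also consider the Maxwell viscoelastic model
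$$\kappa\sigma_t+\gamma\sigma=\nabla\cdot v,\qquad v_t=\nabla\sigma+f. \tag{2}$$
Here $\kappa$ lies between positive constants, and $0\le\gamma\in L^\infty(\Omega)$ is the attenuation. We denote the velocity by $v[\kappa,\gamma]$, so that (1) has velocity $v[c^{-2},0]$.

With $u=\int_0^t\sigma$ and $g=\int_0^tf$, we have $v=\nabla u+g$ and
$$(\kappa u_{tt},\phi)+(\gamma u_t,\phi)+(\nabla u+g,\nabla\phi)=0\qquad\text{for all }\phi\in H^1(\Omega). \tag{3}$$
The energy identity
$$\|\kappa^{1/2}\sigma(t)\|^2+\|v(t)\|^2+2\int_0^t\|\gamma^{1/2}\sigma\|^2=2\int_0^t(f,v) \tag{4}$$
gives $\|v(t)\|\le\|f\|_{L^1(L^2)}$.

We call $f$ *smooth in time* if it lies in $C^\infty([0,T];L^2(\Omega)^d)$ and vanishes near $t=0$. For such $f$, applying (4) to time derivatives and integrating in time gives
$$\|\partial_t^ju(t)\|_{H^1}+\|\gamma^{1/2}\partial_t^ju(t)\|\le C_j,\qquad j\ge0. \tag{5}$$
The constants do not depend on $\gamma$, and depend on $\kappa$ only through its bounds.

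For data $v^{\rm obs}\in Y$ and weights $\alpha,\beta\ge0$, define
$$\Phi(c,\gamma)=\|v[c^{-2},\gamma]-v^{\rm obs}\|_Y^2,\qquad \mathcal J(c,\gamma)=\Phi(c,\gamma)+\alpha\|c-1\|^2+\beta R(c). \tag{6}$$
The penalty $R$ is either the total variation or the squared Sobolev–Slobodeckij seminorm $|c|_{H^s}^2$ with $0<s\le1$. It is omitted if $\beta=0$. We compare the two values
$$m=\inf_{c\in U}\mathcal J(c,0),\qquad m_{\rm att}=\inf_{c\in U,\ 0\le\gamma\in L^\infty}\mathcal J(c,\gamma).$$
The first belongs to the problem one wants to solve. In the second, the attenuation is free.

### 2.2 Dependence on the coefficients

The effect of an attenuation is measured by
$$\operatorname{cap}(\gamma)=\inf_{\phi\in H^1(\Omega)}\Big(\|\phi-1\|_{H^1}^2+\|\gamma^{1/2}\phi\|^2\Big)\le\int_\Omega\gamma .$$
The next lemma adapts arguments from [7, 10] to (2).

**Lemma 1.** *Let $\kappa_n$ and $\tilde\kappa_n$ lie between fixed positive constants, let $\kappa_n\to\kappa$ weakly-$*$ in $L^\infty$, and let $0\le\gamma_n,\gamma\in L^\infty$.*

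1. *If $\gamma_n\to\gamma$ in the norm of $H^1(\Omega)'$, then $v[\kappa_n,\gamma_n]\to v[\kappa,\gamma]$ in $Y$ for every $f$.*
2. *We have $v[\kappa_n,\gamma_n]\to v[\kappa,0]$ in $Y$ for every $f$ if and only if $\operatorname{cap}(\gamma_n)\to0$.*
3. *If $\|\kappa_n-\tilde\kappa_n\|\to0$, then $v[\kappa_n,\gamma_n]-v[\tilde\kappa_n,\gamma_n]\to0$ in $Y$ for every $f$.*

*Proof.* By density, we may take $f$ smooth in time. By (5), any subsequence has a further subsequence along which $\partial_t^ju_n\to\partial_t^ju_\infty$ for all $j$, strongly in $C([0,T];L^2)$ and weakly in $H^1$ at each time.

For part 1, pass to the limit in (3) with $\phi\in C^\infty(\overline\Omega)$. For sufficiency in part 2, set $\gamma=0$ and test with $\phi\phi_n$, where $\phi_n\to1$ in $H^1$ and $\|\gamma_n^{1/2}\phi_n\|\to0$. The attenuation term then tends to zero by (5). In both cases $u_\infty$ is the solution $u$ of the limit problem.

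To obtain strong convergence, test (3) with $u_n$:
$$\|\nabla u_n\|_Y^2=-\int_0^T\big[(g,\nabla u_n)+(\kappa_n\partial_t^2u_n,u_n)\big]\,dt-\tfrac12\|\gamma_n^{1/2}u_n(T)\|^2 .$$
We have $\liminf\|\gamma_n^{1/2}u_n(T)\|\ge\|\gamma^{1/2}u(T)\|$. This is trivial if $\gamma=0$. In part 1 it follows from $u_n^2\ge2u_n\phi-\phi^2$, with smooth $\phi$ approaching $u(T)$. Hence $\limsup\|\nabla u_n\|_Y\le\|\nabla u\|_Y$, and the convergence is strong.

For necessity in part 2, take $\phi\in C^\infty(\overline\Omega)$ with $(\kappa,\phi)=0$, and solve $-\Delta\zeta=\kappa\phi$ with $\partial_n\zeta=0$. Let $b(t)$ be smooth and zero near $t=0$, with $b(T)=1$. For $g=-b\nabla\phi-b''\nabla\zeta$, the undamped solution is $u=b\phi$. By the hypothesis and (5), $\nabla u_n\to\nabla u$ in $C([0,T];L^2)$. Thus $u_\infty=u+a(t)$ with $a(0)=0$. Passing to the limit in (4) and using $(\kappa,\phi)=0$ gives
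$$a'(t)^2\int_\Omega\kappa+2\lim_n\int_0^t\|\gamma_n^{1/2}\partial_tu_n\|^2=0.$$
It follows that $u_n(T)\to\phi$ in $H^1$ and $\|\gamma_n^{1/2}u_n(T)\|\to0$, along the whole sequence.

Apply this to $\phi^{(1)}=x_1-a_1$ and $\phi^{(2)}=(\phi^{(1)})^2-a_2$, with $a_1$ and $a_2>0$ chosen so that $(\kappa,\phi^{(i)})=0$. The functions $(\phi^{(1)}u_n^{(1)}(T)-u_n^{(2)}(T))/a_2$ tend to $1$ in $H^1$ and show that $\operatorname{cap}(\gamma_n)\to0$.

In part 3, the difference of the solutions solves (2) with $f=0$ and the source $(\tilde\kappa_n-\kappa_n)\partial_t^2\tilde u_n$ in the first equation. This source tends to zero in $C([0,T];L^2)$, by (5), the embedding $H^1\subset L^4$, and $\|\kappa_n-\tilde\kappa_n\|_{L^4}\to0$. The energy estimate completes the proof. ∎

### 2.3 Discontinuous Galerkin discretization

Take a sequence of conforming, shape-regular, quasi-uniform simplicial meshes with elements $K$, faces $F$ and maximal diameter $h\to0$. Fix $N\ge1$. Let $\mathbb P_j$ denote the polynomials of degree at most $j$, and let $\Pi_j$ be the $L^2$ projection onto them on each element or face.

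Let $c\in U$ be Lipschitz continuous and put $\lambda=c^2$. Constants $C$ never depend on $h$ or on the wave speed used in the scheme. In particular, they do not depend on its Lipschitz constant.

The scheme of [16, Section 3.2] seeks $e_h$ and $v_h$, elementwise of degree $N$ and initially zero. With $\sigma_h=\lambda e_h$, it reads
$$\begin{aligned}(\partial_te_h-\nabla\cdot v_h,\lambda p)_K&=(n\cdot(v_h^\dagger-v_h),\lambda p)_{\partial K},\\ (\partial_tv_h-\nabla\sigma_h-f,w)_K&=(\sigma_h^\dagger-\sigma_h,n\cdot w)_{\partial K}\end{aligned} \tag{7}$$
for all $p\in\mathbb P_N(K)$ and $w\in\mathbb P_N(K)^d$. The upwind fluxes are
$$n\cdot v_h^\dagger=\tfrac12n\cdot(v_h+v_h^+)-\tfrac1{2c}(\sigma_h-\sigma_h^+),\qquad \sigma_h^\dagger=\tfrac12(\sigma_h+\sigma_h^+)-\tfrac c2\,n\cdot(v_h-v_h^+).$$
The superscript $+$ marks exterior values. On $\partial\Omega$ we set $\sigma_h^+=\sigma_h$ and $n\cdot v_h^+=-n\cdot v_h$. We denote the discrete velocity by $v_h[c]$.

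We use the hybrid form of the upwind method; compare [14]. Let $X_h$ consist of the pairs $\boldsymbol\tau=(\tau,\hat\tau)$ with $\tau|_K\in\lambda\mathbb P_N(K)$ and $\hat\tau|_F\in L^2(F)$. Define $G\boldsymbol\tau|_K\in\mathbb P_N(K)^d$ and $D\boldsymbol\tau|_{\partial K}$ by
$$(G\boldsymbol\tau,w)_K=-(\tau,\nabla\cdot w)_K+(\hat\tau,w\cdot n)_{\partial K}\quad\text{for all }w\in\mathbb P_N(K)^d,\qquad D\boldsymbol\tau=c^{-1/2}(\tau-\hat\tau).$$
Write $\langle\cdot,\cdot\rangle=\sum_K(\cdot,\cdot)_{\partial K}$, with norm $\|\cdot\|_\partial$.

The fluxes satisfy $n\cdot(v_h^\dagger-v_h)=(\sigma_h^\dagger-\sigma_h)/c$ and $\langle n\cdot v_h^\dagger,\hat\tau\rangle=0$. Therefore $\boldsymbol\sigma_h=(\sigma_h,\sigma_h^\dagger)$ satisfies
$$\partial_tv_h=G\boldsymbol\sigma_h+\Pi_Nf,\qquad (c^{-2}\partial_t\sigma_h,\tau)+\langle D\boldsymbol\sigma_h,D\boldsymbol\tau\rangle+(v_h,G\boldsymbol\tau)=0 \tag{8}$$
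for all $\boldsymbol\tau\in X_h$. The choice $\boldsymbol\tau=\boldsymbol\sigma_h$ gives $\|v_h(t)\|\le\|f\|_{L^1(L^2)}$.

We use the norms
$$|\boldsymbol\tau|_K=\|\tau\|_K+h^{1/2}\|\hat\tau\|_{\partial K},\qquad \|\boldsymbol\tau\|_X=\|\tau\|+\|G\boldsymbol\tau\|+\|D\boldsymbol\tau\|_\partial .$$
Since $\lambda$ is bounded above and below, the inverse trace inequality gives $\|D\boldsymbol\tau\|_{\partial K}\le Ch^{-1/2}|\boldsymbol\tau|_K$.

Finally, let $U_h\subset U$ consist of the continuous piecewise polynomials of a fixed degree at least one. With weights $0\le\beta_h\to\beta<\infty$, the discrete problem is
$$m_h=\min_{c\in U_h}\mathcal J_h(c),\qquad \mathcal J_h(c)=\|v_h[c]-v^{\rm obs}\|_Y^2+\alpha\|c-1\|^2+\beta_hR(c). \tag{9}$$
Minimizers exist by compactness, and $c_h^*$ denotes any one of them.

## 3 The equation solved by the dG method

### 3.1 Effective coefficients

A constant stress is a steady state of the unforced wave equation, but in general it does not lie in $\lambda\mathbb P_N$. We replace it by the discrete stress with the same moments that dissipates the least energy. Let
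$$Z=\{\boldsymbol z\in X_h:\ z\perp\mathbb P_{N-1}(K)\text{ for all }K,\quad \hat z\perp\mathbb P_N(F)\text{ for all }F\}.$$
The following is a weighted version of an argument used for the projection in [9].

**Lemma 2.** *Every $\boldsymbol z\in Z$ satisfies $|\boldsymbol z|_K\le Ch^{1/2}\|D\boldsymbol z\|_{\partial K}$.*

*Proof.* Write $z=\lambda p$. Since $(z-\hat z,p)_{\partial K}=(\lambda p,p)_{\partial K}$, we have $\|p\|_{\partial K}\le C\|D\boldsymbol z\|_{\partial K}$. The same bound follows for $\|\hat z\|_{\partial K}$.

Fix a face $F$ of $K$, and let $b_F$ be the barycentric coordinate that vanishes on it. Write $p=p_0+b_Fq$, where $q\in\mathbb P_{N-1}$ and $p_0$ extends $p|_F$ constantly along an edge not contained in $F$. Then $\|p_0\|_K\le Ch^{1/2}\|p\|_F$. Equivalence of norms and $(\lambda p,q)_K=0$ give
$$\|q\|_K^2\le C(\lambda b_Fq,q)_K=-C(\lambda p_0,q)_K .$$
Hence $\|p\|_K\le C\|p_0\|_K$. ∎

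Let $P\phi$ be the function in $\lambda\mathbb P_N(K)$, on each $K$, with $\Pi_NP\phi=\Pi_N\phi$. The projection $P$ is uniformly bounded in $L^2(K)$ and, by an inverse inequality, in $L^\infty(K)$. Set $\boldsymbol\psi^0=(P1,1)$.

By Lemma 2, $\|D\boldsymbol\psi\|_\partial$ has a unique minimizer $\boldsymbol\psi$ in $\boldsymbol\psi^0+Z$. It satisfies
$$\psi-1\perp\mathbb P_{N-1}(K),\qquad \hat\psi-1\perp\mathbb P_N(F),\qquad \langle D\boldsymbol\psi,D\boldsymbol z\rangle=0\quad\text{for all }\boldsymbol z\in Z. \tag{10}$$
In particular, $G\boldsymbol\psi=0$. The effective coefficients are the piecewise constant functions
$$\kappa_h|_K=\frac{\|\psi/c\|_K^2}{|K|},\qquad \gamma_h|_K=\frac{\|D\boldsymbol\psi\|_{\partial K}^2}{|K|}. \tag{11}$$
They depend only on $c$, $N$ and the mesh.

For a family of numbers $a=(a_K,a_F)$ indexed by elements and faces, put $a\boldsymbol\tau=(a_K\tau,a_F\hat\tau)$. When $a$ multiplies any other function on $K$ or $\partial K$, the value $a_K$ is meant. Multiplication by $a$ preserves $Z$, and
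$$D(a\boldsymbol\tau)=aD\boldsymbol\tau+c^{-1/2}(a_K-a_F)\hat\tau\qquad\text{on }F\subset\partial K. \tag{12}$$
Let $\operatorname{osc}c$ be the function equal to $\max_Kc-\min_Kc$ on each $K$.

**Lemma 3.** *We have $|\boldsymbol\psi|_K\le Ch^{d/2}$, $0\le\gamma_h\le C/h$, $C^{-1}\le\kappa_h\le C$, and*
$$\|\kappa_h-c^{-2}\|^2+h\int_\Omega\gamma_h\le C\|\operatorname{osc}c\|^2. \tag{13}$$
*If $c$ is piecewise linear, put $\nu_h=h^{2N+1}|\nabla c|^{2N+2}$, extended by zero outside $\Omega$. Then, in $\Omega$,*
$$C^{-1}\nu_h\le\gamma_h\le C\,k_h*\nu_h,\qquad k_h(x)=h^{-d}e^{-\delta|x|/h}, \tag{14}$$
*where $\delta>0$ is independent of $h$ and $c$.*

*Proof.* Let $\eta$ equal $\eta_K=\inf_{p\in\mathbb P_N}\|1-\lambda p\|_{L^\infty(K)}$ on $K$. Constant $p$ gives $\eta\le C\operatorname{osc}c$. If $c$ is piecewise linear, Taylor expansion of $c^{-2}$ gives $\eta^2\le Ch\nu_h$. Since $P1-1=(P-I)(1-\lambda p)$, we have $|P1-1|\le C\eta$.

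We localize with an exponential weight, a standard device. Fix $K_0$ and let $a_K$, $a_F$ be the values of $e^{-\delta|x-x_0|/h}$ at the barycenters, where $x_0$ is the barycenter of $K_0$. For $\delta\le1$ and $F\subset\partial K$, we have $|a_K-a_F|\le C\delta a_K$. Put $\boldsymbol z=\boldsymbol\psi-\boldsymbol\psi^0$ and test (10) with $a\boldsymbol z$. By (12) and Lemma 2,
$$(1-C\delta)\sum_Ka_K\|D\boldsymbol z\|_{\partial K}^2\le C\sum_Ka_K\|D\boldsymbol\psi^0\|_{\partial K}\|D\boldsymbol z\|_{\partial K}.$$
For a small fixed $\delta$, this gives $\|D\boldsymbol z\|_{\partial K_0}^2\le Ch^{d-1}\sum_Ka_K\eta_K^2$. Using Lemma 2 again, we obtain
$$h^{-d}|\boldsymbol\psi-(1,1)|_{K_0}^2+h\gamma_h\le C\,k_h*\eta^2\qquad\text{on }K_0 .$$
This proves the upper bounds on $\boldsymbol\psi$, $\gamma_h$ and $\kappa_h$, including the one in (14). It also proves (13), because
$$|\kappa_h-c^{-2}|\le C\operatorname{osc}c+Ch^{-d/2}\|\psi-1\|_K\qquad\text{on }K.$$
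The lower bound on $\kappa_h$ holds because $\psi$ has mean one on each element.

It remains to prove the lower bound in (14). Let $c$ be affine and nonconstant on $K$, and write $\psi=c^2p$. The field
$$w=c^{-1}\nabla\psi=2p\nabla c+c\nabla p$$
belongs to $\mathbb P_N(K)^d$. Hence $G\boldsymbol\psi=0$ gives $(cw,w)_K=(\psi-\hat\psi,w\cdot n)_{\partial K}$. The Poincaré and inverse trace inequalities now yield
$$\|c^{-2}-p\|_K\le C\|\psi-1\|_K\le Ch\|w\|_K\le Ch^{1/2}\|D\boldsymbol\psi\|_{\partial K}.$$

Let $\partial$ denote differentiation in the direction $\nabla c/|\nabla c|$, and let $\chi\ge0$ be a fixed smooth bump, scaled to the inscribed ball of $K$. The function $\partial^{N+1}c^{-2}$ has one sign and modulus $(N+2)!\,c^{-N-3}|\nabla c|^{N+1}$. Therefore
$$C^{-1}h^d|\nabla c|^{N+1}\le|(c^{-2}-p,\partial^{N+1}\chi)_K|\le Ch^{d/2-N-1}\|c^{-2}-p\|_K .$$
The last two displays give $\gamma_h\ge C^{-1}\nu_h$. ∎

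### 3.2 Uniform error estimate

For $\boldsymbol\tau\in X_h$, let $\bar\tau$ be the family of means of $\tau$ over elements and of $\hat\tau$ over faces. For $u\in H^1(\Omega)$, define $\bar u$ in the same way from $u$ and its traces.

**Lemma 4.** *For all $\boldsymbol\tau\in X_h$ and $u\in H^1(\Omega)$,*
$$\|\tau-\bar\tau\psi\|\le Ch^{1/2}\|\boldsymbol\tau\|_X, \tag{15}$$
$$|\langle\bar uD\boldsymbol\psi,D\boldsymbol\tau\rangle-(\gamma_hu,\bar\tau)|\le Ch^{1/2}\big(\|\nabla u\|+\|\gamma_h^{1/2}u\|\big)\|\boldsymbol\tau\|_X. \tag{16}$$

*Proof.* We use a standard property of the Brezzi–Douglas–Marini element [4, Chapter 2]. Suppose that $q\in\mathbb P_{N-1}(K)$, that $\zeta$ has degree $N$ on each face of $K$, and that $\int_Kq=\int_{\partial K}\zeta$. Then some $w\in\mathbb P_N(K)^d$ satisfies
$$\nabla\cdot w=q,\qquad w\cdot n=\zeta,\qquad \|w\|_K\le C\big(h\|q\|_K+h^{1/2}\|\zeta\|_{\partial K}\big).$$
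Choose $\zeta=h(\Pi_N\hat\tau-\bar\tau_K)$ and $q=\bar\tau_K-\Pi_{N-1}\tau+|K|^{-1}\int_{\partial K}\zeta$. Then $(G\boldsymbol\tau,w)_K$ equals the left side of the following inequality, and the bound on $w$ gives
$$\|\Pi_{N-1}\tau-\bar\tau_K\|_K^2+h\|\Pi_N\hat\tau-\bar\tau_K\|_{\partial K}^2\le Ch^2\|G\boldsymbol\tau\|_K^2. \tag{17}$$

For a family $a$, set $[a]^2=h^{d-2}\sum_K\sum_{F\subset\partial K}|a_K-a_F|^2$. By (17), $[\bar\tau]\le C\|G\boldsymbol\tau\|$. The Poincaré and trace inequalities give $[\bar u]\le C\|\nabla u\|$.

By Lemma 3, both $\|\hat\psi\|_{\partial K}$ and $\|D\boldsymbol\psi\|_{\partial K}$ are at most $Ch^{(d-1)/2}$. Thus (10), (12) and Lemma 2 imply, for $\boldsymbol z\in Z$,
$$\|D(a\boldsymbol\psi)-aD\boldsymbol\psi\|_\partial\le Ch^{1/2}[a],\qquad |\langle aD\boldsymbol\psi,D\boldsymbol z\rangle|\le Ch^{1/2}[a]\,\|D\boldsymbol z\|_\partial. \tag{18}$$

Now split
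$$\boldsymbol\tau=\bar\tau\boldsymbol\psi+\boldsymbol r+\boldsymbol z,\qquad \boldsymbol r=\big(P(\Pi_{N-1}\tau-\bar\tau_K),\ \Pi_N\hat\tau-\bar\tau_F\big).$$
Comparing moments shows that $\boldsymbol z\in Z$, and (17) gives $|\boldsymbol r|_K\le Ch\|G\boldsymbol\tau\|_K$. Consequently,
$$D\boldsymbol\tau=\bar\tau D\boldsymbol\psi+D\boldsymbol z+\rho,\qquad \|\rho\|_\partial\le Ch^{1/2}\|G\boldsymbol\tau\|.$$
Pairing this identity with $D\boldsymbol z$ and using (18) gives $\|D\boldsymbol z\|_\partial\le C\|\boldsymbol\tau\|_X$. Lemma 2 then yields (15).

Pairing the same identity with $\bar uD\boldsymbol\psi$ yields (16). Here we use (18) and
$$\langle\bar uD\boldsymbol\psi,\bar\tau D\boldsymbol\psi\rangle=(\gamma_hu,\bar\tau),\qquad \|\bar uD\boldsymbol\psi\|_\partial\le\|\gamma_h^{1/2}u\|.\qquad∎$$

**Theorem 1.** *Let $f\in C_c^\infty(\Omega\times(0,T))^d$. For every Lipschitz $c\in U$, the coefficients (11) satisfy*
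$$\max_{0\le t\le T}\big\|v_h[c](t)-v[\kappa_h,\gamma_h](t)\big\|\le Ch^{1/2},$$
*with $C$ independent of $c$ and $h$. For every $f\in L^1(0,T;L^2(\Omega)^d)$, the left side tends to zero uniformly in $c$.*

*Proof.* The second assertion follows from the first by density and stability. For the first, let $u$ and $v$ solve (3) with coefficients $\kappa_h$ and $\gamma_h$. Then
$$\Delta u=\kappa_hu_{tt}+\gamma_hu_t-\nabla\cdot g,\qquad \partial_nu=0.$$
On a convex domain, such a function satisfies $|u|_{H^2}\le C\|\Delta u\|$ [12, Section 3.2]. By (5) and $\gamma_h\le C/h$,
$$\|\partial_t^jv\|_{H^1}\le C_jh^{-1/2}. \tag{19}$$

Define the lift
$$\boldsymbol Iu=\bar u\boldsymbol\psi+\big(P(u-\bar u_K),\ u-\bar u_F\big)\in X_h,$$
and call its first component $Iu$. The lift has the same moments as $u$ against $\mathbb P_{N-1}(K)$ and $\mathbb P_N(F)$. This fact, the Poincaré and trace inequalities, and (18) give
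$$G\boldsymbol Iu=\Pi_N\nabla u,\qquad \|Iu-\bar u\psi\|\le Ch\|\nabla u\|,\qquad \|D\boldsymbol Iu-\bar uD\boldsymbol\psi\|_\partial\le Ch^{1/2}\|\nabla u\|. \tag{20}$$

Put $\boldsymbol\xi=\int_0^t\boldsymbol\sigma_h-\boldsymbol Iu$. By (8), we have $v_h=G\boldsymbol\xi+\Pi_Nv$ and
$$(c^{-2}\xi_{tt},\tau)+\langle D\boldsymbol\xi_t,D\boldsymbol\tau\rangle+(G\boldsymbol\xi,G\boldsymbol\tau)=-\mathcal R(t;\boldsymbol\tau).$$
Since $\kappa_hu_{tt}+\gamma_hu_t=\nabla\cdot v$, the residual can be written as
$$\begin{aligned}\mathcal R(t;\boldsymbol\tau)={}&\big[(c^{-2}Iu_{tt},\tau)-(\kappa_hu_{tt},\bar\tau)\big]+\big[\langle D\boldsymbol Iu_t,D\boldsymbol\tau\rangle-(\gamma_hu_t,\bar\tau)\big]\\&+\big[(v,G\boldsymbol\tau)+(\nabla\cdot v,\bar\tau)\big].\end{aligned}$$
Each bracket is bounded by $Ch^{1/2}\|\boldsymbol\tau\|_X$. For the first, use (5), (15), (20) and the identity $(c^{-2}\bar u_{tt}\psi,\bar\tau\psi)=(\kappa_hu_{tt},\bar\tau)$. For the second, use (5), (16) and (20).

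For the third, let $w$ be the lowest-order Raviart–Thomas interpolant of $v$ [4, Chapter 2]. It is piecewise linear, and its normal component is continuous and vanishes on $\partial\Omega$. It also satisfies $\nabla\cdot w=\Pi_0\nabla\cdot v$ and $\|v-w\|\le Ch\|v\|_{H^1}$. Hence $(w,G\boldsymbol\tau)=-(\nabla\cdot v,\bar\tau)$. The third bracket therefore equals $(v-w,G\boldsymbol\tau)$, and (19) applies.

The same bounds hold for $\partial_t\mathcal R$. Take $\boldsymbol\tau=\boldsymbol\xi_t$ and integrate by parts in time:
$$E(t):=\tfrac12\|\xi_t/c\|^2+\tfrac12\|G\boldsymbol\xi\|^2+\int_0^t\|D\boldsymbol\xi_t\|_\partial^2=-\mathcal R(t;\boldsymbol\xi(t))+\int_0^t(\partial_t\mathcal R)(t';\boldsymbol\xi(t'))\,dt'.$$
Since $\boldsymbol\xi(0)=0$, we have $\|\boldsymbol\xi(t)\|_X\le C\max E^{1/2}$. It follows that $\max E\le Ch$. Finally, by (19),
$$\|v_h-v\|\le\|G\boldsymbol\xi\|+\|v-\Pi_Nv\|\le Ch^{1/2}.\qquad∎$$

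*Remark 1.* For piecewise linear $c$, all integrands in (7) apart from the forcing are polynomials of degree at most $2N+3$. Any quadrature rule of that degree produces the coefficients (11).

*Remark 2.* The attenuation can be removed in two ways. One is to choose $c^{-2}$, in place of $c$, piecewise polynomial of degree at most $N$. The other is the pressure–velocity scheme, which is (8) with $\lambda=1$ in the definition of $X_h$. Theorem 1 covers that scheme too, since its proof uses only the bounds on $\lambda$.

In both cases $\boldsymbol\psi=(1,1)$, $\gamma_h=0$ and $\kappa_h=\Pi_0c^{-2}$. Then $\kappa_h-c^{-2}$ tends to zero weakly-$*$ along any sequence of wave speeds. Theorem 1 and Lemma 1, applied along subsequences, give $v_h[c]-v[c^{-2},0]\to0$ in $Y$, uniformly in $c$.

## 4 Example problems

We first use Theorem 1 for prescribed sequences of wave speeds, and then for the sequences that optimization selects.

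### 4.1 Material interface

**Theorem 2.** *Let $c_h\in U$ be continuous and piecewise linear, with $c_h\to c$ in $L^2(\Omega)$. Then $v_h[c_h]\to v[c^{-2},0]$ in $Y$ for every $f$ if and only if*
$$\operatorname{cap}\big(h^{2N+1}|\nabla c_h|^{2N+2}\big)\to0.$$
*This condition fails if $c$ takes two different constant values on the two sides of a hyperplane through $\Omega$ and $c_h$ is its nodal interpolant. Either value may be used at vertices on the hyperplane.*

*Proof.* We have $\|\operatorname{osc}c_h\|\le C\|c_h-\Pi_0c_h\|\to0$, so $\kappa_h\to c^{-2}$ in $L^2$ by (13). By Theorem 1 and Lemma 1, convergence for every $f$ is equivalent to $\operatorname{cap}(\gamma_h)\to0$. By (14), this implies $\operatorname{cap}(\nu_h)\to0$.

Conversely, extend $\phi\in H^1(\Omega)$ boundedly to $H^1(\mathbb R^d)$, and use $\|\phi(\cdot+y)-\phi\|\le C|y|\,\|\phi\|_{H^1}$. Since $\nu_h\le C/h$, (14) gives
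$$\int\gamma_h\phi^2\le C\iint k_h(y)\nu_h(x)\phi(x+y)^2\,dx\,dy\le C\int\nu_h\phi^2+Ch\|\phi\|_{H^1}^2 .$$
Thus $\operatorname{cap}(\nu_h)\to0$ implies $\operatorname{cap}(\gamma_h)\to0$.

For the interface, constants may depend on the size of the jump. On each element, $|\nabla c_h|$ is either zero or comparable to $1/h$. Hence $\nu_h\ge C^{-1}|\nabla c_h|$, and lower semicontinuity of the total variation gives $\liminf\int\nu_h>0$. Moreover, $\nu_h\le C/h$ is supported within distance $h$ of the hyperplane. The trace theorem on parallel hyperplanes gives
$$\int\nu_h\le2\int\nu_h\phi^2+2\int\nu_h(\phi-1)^2\le2\int\nu_h\phi^2+C\|\phi-1\|_{H^1}^2 .$$
Therefore $\liminf\operatorname{cap}(\nu_h)>0$. ∎

*Remark 3.* The exact solutions $v[c_h^{-2},0]$ do converge to $v[c^{-2},0]$, by Lemma 1. The failure is caused by the scheme alone. For interpolants of a smooth wave speed, (14) gives $\gamma_h=O(h^{2N+1})$, so tests with smooth media do not reveal it.

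### 4.2 Prescribed attenuation

A perturbation of fixed height at one vertex contributes about $h^{d-1}$ to $\int\gamma_h$. We distribute about $h^{1-d}$ such perturbations over $\Omega$ and tune their heights.

**Theorem 3.** *Let $\epsilon>0$, let $c\in C^\infty(\overline\Omega)$ satisfy $c_-\le c\le c_+-\epsilon$, and let $0\le\gamma\in L^\infty(\Omega)$. For small $h$ there are continuous piecewise linear $c_h\in U$, independent of $f$ and $T$, such that*
$$v_h[c_h]\to v[c^{-2},\gamma]\quad\text{in }Y\text{ for every }f,$$
*and*
$$\|c_h-c\|_{L^\infty}\le\epsilon+Ch^2,\qquad \|\nabla c_h\|_{L^1}\le C,\qquad \|c_h-c\|_{H^s}^2\le Ch^{1-2s}\quad(0\le s\le1). \tag{21}$$
*Here $C$ may depend on $c$, $\gamma$, $\epsilon$ and $s$.*

*Proof.* Put $\ell=(\mu h^{d-1})^{1/d}$, where the constant $\mu>0$ is fixed below. Then $\ell/h\to\infty$ and $\ell\le Ch^{1/2}$. Consider the cubes $Q\subset\Omega$ of a grid with spacing $\ell$. For each cube, let $\varphi_Q$ be the hat function of a vertex within distance $h$ of its center. With $c_h^0$ the piecewise linear interpolant of $c$, set
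$$c_h=c_h^0+\sum_Qt_Q\varphi_Q,\qquad 0\le t_Q\le\epsilon .$$
There are at most $Ch^{1-d}$ hat functions, and their supports are disjoint. This gives the first two bounds in (21), and the third for $s=0$ and $s=1$. Interpolation gives the other values of $s$. By (13), $\kappa_h\to c^{-2}$ in $L^2$.

We now choose the heights. Outside the supports of the hat functions with $t_Q>0$, we have $\nu_h\le Ch^{2N+1}$. Everywhere, $\nu_h\le C/h$. Suppose that $x$ lies in a cube with $t_Q=0$, or in none of the cubes. Its distance from those supports is then at least $\ell/2-2h$, and (14) gives
$$\gamma_h(x)\le\varepsilon_h:=Ch^{2N+1}+\frac Ch\int_{|y|\ge\ell/2-2h}k_h(y)\,dy .$$
Here $\varepsilon_h\to0$, because $\ell/h=\mu^{1/d}h^{-1/d}$.

If $t_Q=\epsilon$, then $|\nabla c_h|\ge\epsilon/(2h)$ on an element inside $Q$. The lower bound in (14) gives
$$\int_Q\gamma_h\ge C^{-1}\epsilon^{2N+2}h^{d-1}\ge(\|\gamma\|_{L^\infty}+1)|Q|,$$
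once $\mu$ is fixed small enough.

Set $r_h=\gamma_h-\gamma-\varepsilon_h$. We have shown that $\int_Qr_h\le0$ when $t_Q=0$ and that $\int_Qr_h\ge0$ when $t_Q=\epsilon$, whatever the other heights are. These integrals depend continuously on the heights. Indeed, $Z$ consists of the pairs $(Pq,\hat z)$ with $q\in\mathbb P_N(K)$, $q\perp\mathbb P_{N-1}(K)$ and $\hat z\perp\mathbb P_N(F)$. In these variables, $\boldsymbol\psi$ solves a coercive quadratic problem on a fixed Hilbert space, with coefficients continuous in $c_h$.

The Poincaré–Miranda theorem [13] states that a continuous map on a box has a zero if each component has opposite weak signs on the corresponding pair of faces. We can therefore choose the heights so that $\int_Qr_h=0$ for every $Q$.

Then $\|r_h\|_{L^1(Q)}\le C\ell^d$ and $|r_h|\le C/h$, so that $\|r_h\|_{L^{4/3}(Q)}\le Ch^{-1/4}\ell^{3d/4}$. Let $\phi\in H^1(\Omega)$ have mean $\phi_Q$ on $Q$. The Sobolev–Poincaré inequality $\|\phi-\phi_Q\|_{L^4(Q)}\le C\ell^{1-d/4}\|\nabla\phi\|_Q$ gives
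$$\sum_Q\Big|\int_Qr_h\phi\Big|\le Ch^{-1/4}\ell^{1+d/2}\sum_Q\|\nabla\phi\|_Q\le Ch^{1/4}\|\nabla\phi\|.$$
The rest of $\Omega$ has measure $O(\ell)$, and $r_h$ is bounded there. Hence $\gamma_h\to\gamma$ in $H^1(\Omega)'$. Lemma 1 and Theorem 1 complete the proof. ∎

*Remark 4.* These wave speeds have bounded variation and converge to $c$ in $H^s$ for every $s<1/2$. The corresponding exact solutions of (1) converge to the undamped wave.

### 4.3 Wave speed inversion

For $R(c)=|c|_{H^s}^2$, the perturbations in Theorem 3 have a penalty of order at most
$$\theta_h=\beta_hh^{1-2s}.$$
This number decides which problem the discretization solves.

**Theorem 4.** *Let $R(c)=|c|_{H^s}^2$ with $0<s\le1$, and let $f$, $v^{\rm obs}$ and $\alpha\ge0$ be arbitrary.*

1. *If $\theta_h\to\infty$, then $m_h\to m$ and $\mathcal J(c_h^*,0)\to m$.*
2. *If $\theta_h\to0$, then $\limsup m_h\le m_{\rm att}$. If also $\theta_h/h\to\infty$, then $m_h\to m_{\rm att}$.*

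*In particular, for a fixed weight $\beta_h=\beta>0$, the limit is $m$ when $s>1/2$ and $m_{\rm att}$ when $s<1/2$.*

*Proof.* We start with the upper bounds. Functions $c\in C^\infty(\overline\Omega)$ with $c_-\le c<c_+$ are dense in $U$ in the $L^2$ norm, and in $U\cap H^s$ in the $H^s$ norm. This follows by dilation, mollification and convex combination with $1$. By Lemma 1, the infima $m$ and $m_{\rm att}$ may be restricted to such $c$.

For the piecewise linear interpolant of such a $c$, Theorem 2 gives $\mathcal J_h(c_h^0)\to\mathcal J(c,0)$. Thus $\limsup m_h\le m$. If $\theta_h\to0$, the wave speeds of Theorem 3 satisfy $\beta_h|c_h-c|_{H^s}^2\to0$, and hence $\mathcal J_h(c_h)\to\mathcal J(c,\gamma)$. Thus $\limsup m_h\le m_{\rm att}$.

For the lower bounds, assume $\theta_h/h\to\infty$, which includes part 1. Stability gives $m_h\le\mathcal J_h(1)\le C$. Scaling on each element and summing yields
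$$\|\operatorname{osc}c_h^*\|^2\le Ch^{2s}|c_h^*|_{H^s}^2\le Ch/\theta_h .$$
By (13), the effective coefficients of $c_h^*$ satisfy
$$\|\kappa_h-(c_h^*)^{-2}\|\to0,\qquad \int_\Omega\gamma_h\le C/\theta_h .$$
Also $(\beta-\beta_h)R(c_h^*)\le o(1)$, since either $\beta=0$ or $R(c_h^*)$ is bounded. Theorem 1 and part 3 of Lemma 1 give
$$m_h\ge\mathcal J(c_h^*,\gamma_h)-o(1)\ge m_{\rm att}-o(1),$$
which completes part 2.

If $\theta_h\to\infty$, then $\operatorname{cap}(\gamma_h)\to0$. Along any subsequence on which $(c_h^*)^{-2}$ converges weakly-$*$, Lemma 1 shows that $v[(c_h^*)^{-2},\gamma_h]$ and $v[(c_h^*)^{-2},0]$ have the same limit. Hence $m_h\ge\mathcal J(c_h^*,0)-o(1)\ge m-o(1)$. ∎

The next example shows that the condition in part 1 cannot be weakened.

**Theorem 5.** *There are $f$ and $v^{\rm obs}$, independent of $N$ and of the meshes, such that the following hold for every $\alpha>0$.*

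1. *Let $R(c)=|c|_{H^s}^2$ and $\theta_h\to0$, which includes $\beta_h=0$. Then $c_h^*\to1$ in $L^2(\Omega)$, although $c=1$ is not stationary for $\mathcal J(\cdot,0)$, and*
$$\lim m_h=0<m<\lim\mathcal J(c_h^*,0).$$
*The discretely exact derivative and the true derivative at $c_h^*$ have different limits:*
$$\frac d{da}\mathcal J_h(ac_h^*)\Big|_{a=1}\to0,\qquad \frac d{da}\mathcal J(ac_h^*,0)\Big|_{a=1}\to\Lambda>0 .$$
2. *Let $R$ be the total variation, or let $R(c)=|c|_{H^s}^2$ with $\theta_h$ bounded. After $f$, $v^{\rm obs}$ and $\alpha^{1/2}$ are multiplied by a sufficiently large constant,*
$$\limsup m_h<m<\liminf\mathcal J(c_h^*,0).$$

*Proof.* Let $\phi$ be a Neumann eigenfunction with $-\Delta\phi=\omega^2\phi$, $\omega>0$ and $\|\nabla\phi\|=1$, and take $f=b(t)\nabla\phi$. For a constant wave speed $a$ and a constant $\gamma$, the solution of (2) is $v=y_{a,\gamma}(t)\nabla\phi$, $\sigma=q(t)\phi$, where
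$$y'=q+b,\qquad a^{-2}q'+\gamma q=-\omega^2y. \tag{22}$$
Set $v^{\rm obs}=v[1,\gamma]$ and
$$\Lambda=\frac d{da}\Phi(a,0)\Big|_{a=1}=2\int_0^T(y_{1,0}-y_{1,\gamma})\,\partial_ay_{a,0}\big|_{a=1}\,dt .$$

First let $b$ be the indicator function of $(T_0,T)\subset(0,T)$, where $L=\omega(T-T_0)\in(0,\pi]$. For $x=\omega(t-T_0)\ge0$ we have $y_{a,0}=\sin(ax)/(a\omega)$. As $\gamma\to\infty$, (4) gives $q\to0$ in $L^2(0,T)$, so $y_{1,\gamma}\to x/\omega$ uniformly on $[T_0,T]$. Thus
$$\Lambda\to\frac2{\omega^3}\int_0^L(\sin x-x)(x\cos x-\sin x)\,dx>0,$$
because both factors are negative on $(0,\pi)$. Fix $\gamma$ with $\Lambda>0$. Since $\Lambda$ is continuous in $b\in L^1(0,T)$, we may replace $b$ by a function in $C_c^\infty(0,T)$ and keep $\Lambda>0$.

Let $m_0$ be the infimum of $\Phi(c,0)+\alpha\|c-1\|^2$ over $U$, and let $m_1$ be its infimum over the constants in $U$. Since $\Lambda>0$, the point $c=1$ is not stationary and $m_1<\Phi(1,0)$. If $m_0$ were zero, a minimizing sequence would tend to $1$ in $L^2$, and Lemma 1 would give $\Phi(1,0)=0$. As $R$ vanishes on constants, we conclude that
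$$0<m_0\le m\le m_1<\Phi(1,0). \tag{23}$$

For part 1, note that $m_{\rm att}=\mathcal J(1,\gamma)=0$. By Theorem 4, all three terms of $\mathcal J_h(c_h^*)$ tend to zero. Hence $c_h^*\to1$ in $L^2$ and $\mathcal J(c_h^*,0)\to\Phi(1,0)$.

To compute the derivatives, we display the forcing in the notation. In (8), multiplying $c$ by a constant $a$ leaves $X_h$ unchanged and rescales time:
$$v_h[ac;f](t)=v_h[c;a^{-1}f(\cdot/a)](at).$$
Therefore
$$\partial_av_h[ac;f]\big|_{a=1}=t\,v_h[c;f_t]-v_h[c;(tf)_t],$$
and the same formula holds for (1). The right side is bounded in $Y$, and $v_h[c_h^*]-v^{\rm obs}\to0$. So the derivative of the discrete misfit tends to zero. For the true misfit, the formula and Lemma 1 give the limit $\Lambda$. In both cases the derivatives of the penalty terms tend to zero.

For part 2, call the constant $A$. The wave speeds of Theorem 3 for $c=1$ and our $\gamma$ do not depend on $A$. By (21),
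$$\limsup m_h\le C_0:=\limsup\beta_hR(c_h)<\infty,\qquad \limsup\|c_h^*-1\|^2\le\frac{C_0}{\alpha A^2},$$
where $\alpha$ is the unscaled weight. The scaled problem has $A^2m_0\le m\le A^2m_1$. For large $A$ we have $C_0<A^2m_0$. By (23) and the $L^2$ continuity of $\Phi(\cdot,0)$, we then also have $\liminf\mathcal J(c_h^*,0)>A^2m_1$. ∎

*Remark 5.* If $\theta_h\not\to\infty$, part 2 applies along a subsequence. The conclusions $m_h\to m$ and $\mathcal J(c_h^*,0)\to m$ therefore hold for all $f$, $v^{\rm obs}$ and $\alpha$ **if and only if $\beta_hh^{1-2s}\to\infty$**. For instance, a vanishing $H^1$ penalty suffices exactly when $\beta_h/h\to\infty$. Raising the degree $N$ does not change the threshold.

### 4.4 Kinetic energy objective

The discrepancy does not require attenuated data or a positive $\alpha$. We show this for $v^{\rm obs}=0$, which gives the objective $\int_0^T\!\int_\Omega|v|^2$ used in [16, Section 4].

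**Proposition 1.** *Let $v^{\rm obs}=0$ and $\alpha\ge0$. Let $R$ be the total variation, or let $R(c)=|c|_{H^s}^2$ with $\theta_h$ bounded. There are a forcing and a constant $C_1$, both independent of $T$, such that for all large $T$,*
$$m\ge T/8-C_1,\qquad \limsup_{h\to0}m_h\le C_1 .$$

*Proof.* Take $\phi$ and $\omega$ as above and put $t_0=1/(2c_+\omega)$. Let $f=t_0^{-1}\nabla\phi$ for $t<t_0$, and $f=0$ afterwards.

For any $c\in U$, the solution of (1) has energy $E=\|\sigma/c\|^2+\|v\|^2\le1$. Since $\|\phi\|=1/\omega$,
$$(v(t_0),\nabla\phi)=1+\omega^2(u(t_0),\phi)\ge1-\omega c_+t_0=\tfrac12 .$$
For $t\ge t_0$, the energy is therefore constant and at least $1/4$. For these times $v=\nabla(u+\phi)$, and (3) gives
$$\frac d{dt}(c^{-2}u_t,u+\phi)=E-2\|v\|^2 .$$
The differentiated quantity is bounded independently of $c$ and $t$, by $(c^{-2}u_t,1)=0$ and the Poincaré inequality. Integration gives the bound on $m$.

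For $c=\gamma=1$ and $t>t_0$, (22) becomes $y''+y'+\omega^2y=0$. Its solutions decay exponentially, so $\Phi(1,1)$ is bounded independently of $T$. Theorem 3 gives the bound on $m_h$. ∎

*Remark 6.* The computed optimum can thus lie below the true optimum by an arbitrarily large factor on all sufficiently fine meshes.

## 5 Conclusions

Under the assumptions of Section 2, the exactly integrated dilatation–velocity dG method approximates a viscoelastic medium whose attenuation is set by mesh-scale variation of the wave speed. Optimization can use that attenuation as an additional unknown. Exactness of the discrete gradient then implies neither that it approximates the true gradient nor that the minimizers are asymptotically correct.

Within the penalties $\beta_h|c|_{H^s}^2$, $0<s\le1$, correct minima and minimizers for all data are obtained exactly when $\beta_hh^{1-2s}\to\infty$. A fixed total variation penalty is not enough. The effect disappears when the discrete stress space contains the constants, as it does for the pressure–velocity form or for a squared slowness of degree at most $N$.
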